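# When Do Conjugate Gradient Methods Beat Steepest Descent for Uncertain Multiobjective Optimization Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient methods for the worst-case counterpart of an uncertain multiobjective problem move in the span of past steepest descent directions. We ask whether this can be faster than steepest descent, for strongly convex problems with condition number $\kappa$. We count directions and omit logarithmic factors. For two deterministic objectives, we give a parameter-free method that needs $\kappa^{4/5}$ directions instead of $\kappa$. For $m$ uncertain objectives with a common minimizer, an ideal conjugate gradient method needs $\kappa^{(m+1)/(m+3)}$ directions, and this exponent is sharp for the method. For two general uncertain objectives, no gain is possible. There is a class of quadratic scenarios on which steepest descent is exactly minimax optimal among all methods in the span, whatever their parameters and line searches.

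**2020 Mathematics Subject Classification:** 90C17; 90C25; 90C29; 90C60

## 1 Introduction

Decisions are often judged by several criteria whose data are not known exactly. A standard remedy replaces each criterion by its largest value over a set of scenarios. This gives the objective-wise worst-case counterpart of Ehrgott et al. (2014), a nonsmooth deterministic multiobjective problem.

Descent methods solve multiobjective problems without preselected weights. Fliege and Svaiter (2000) introduced the steepest descent method, and Lucambio Pérez and Prudente (2018) built conjugate gradient methods on its direction. Kumar, Mahato and Ghosh (2025) carried these methods to the worst-case counterpart, aiming to improve on steepest descent without using matrices.

Recent work treats global convergence (Kumar and Dagar, 2026; Lucambio Pérez and Prudente, 2026). To our knowledge, no worst-case rate better than that of steepest descent has been published for these methods. He and Liu (2026) list the meaning of conjugacy for several objectives as an open challenge.

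Accelerated multiobjective methods do exist, but they change the direction subproblem (Tanabe et al., 2023; Sonntag and Peitz, 2024; Chen et al., 2024). The strongly convex lower bound of Sampaio (2025) matches the accelerated scalar rate, so it does not tell whether this change is needed.

We keep the subproblem and ask how many of its solutions must be combined. The table gives the answers up to logarithmic factors. The first row is classical and the others are proved here.

| Problem | Directions | Source |
|---|---|---|
| One uncertain objective | $\kappa^{1/2}$ suffice | Nesterov (2004, §2.3) |
| $m$ uncertain objectives with a common minimizer | $\kappa^{(m+1)/(m+3)}$ suffice, sharp for the method | Theorems 3.1 and 5.1 |
| Two arbitrary deterministic objectives | $\kappa^{4/5}$ suffice | Theorem 4.1 |
| Two arbitrary uncertain objectives | $\kappa$ are necessary | Theorem 5.2 |

Thus acceleration survives uncertainty, and it survives a second objective, but it does not survive both.

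The work spent choosing a point in the current span is not counted, as in the analysis of subspace methods by Drori and Taylor (2020). The upper bounds therefore measure the quality of the directions and are not running times. The same convention makes the lower bound apply to every parameter formula and every line search.

Section 2 collects the basic concepts. Section 3 develops the ideal conjugate gradient method, and Section 4 extends it to two conflicting objectives. Section 5 constructs worst-case problems, and Section 6 concludes.

## 2 General concepts and the steepest descent direction

For scenarios $\omega_1,\dots,\omega_p$, consider

$$OWC:\qquad \min_{x\in\mathbb R^n}\,(F_1(x),\dots,F_m(x)),\qquad F_j(x)=\max_{1\le i\le p}h_j(x,\omega_i).$$

Its weakly efficient points are robust weakly efficient for the uncertain problem (Ehrgott et al., 2014). Throughout, each $h_j(\cdot,\omega_i)$ is $\mu$-strongly convex with a $1$-Lipschitz gradient, where $0<\mu<1$. We put $\kappa=1/\mu$ and start at $x^0=0$.

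The steepest descent direction used by Kumar, Mahato and Ghosh (2025) is

$$s(x)=\arg\min_v\Big\{\max_{i,j}\big[h_j(x,\omega_i)+\langle\nabla h_j(x,\omega_i),v\rangle-F_j(x)\big]+\tfrac12\|v\|^2\Big\}.\tag{2.1}$$

It is continuous in $x$ (Kumar and Dagar, 2026, Theorem 3.2). We write $x^+=x+s(x)$.

**Definition 2.1.** A *span sequence* is a sequence with $x^0=0$ and

$$x^k\in V_k:=\operatorname{span}\{s(x^0),\dots,s(x^{k-1})\}\qquad\text{for all }k.$$

Every iteration $x^{k+1}=x^k+\alpha_kv^k$ with $v^0=s(x^0)$ and $v^k=s(x^k)+\gamma_kv^{k-1}$ produces a span sequence. This covers the Fletcher–Reeves, conjugate descent, Dai–Yuan, Polak–Ribière–Polyak and Hestenes–Stiefel methods.

A *weight* is a vector $\lambda\ge0$ with $\sum_j\lambda_j=1$. Put $F_\lambda=\sum_j\lambda_jF_j$ and $\varphi(\lambda)=\min F_\lambda$. The function $\varphi$ is concave. Accuracy is measured by the merit function (see Tanabe et al., 2023)

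$$\mathcal M(x)=\sup_z\min_j\,[F_j(x)-F_j(z)].$$

It vanishes exactly at weakly efficient points, and $\mathcal M(x)\le F_\lambda(x)-\varphi(\lambda)$ for every weight $\lambda$.

Let $R=\max_j\|\arg\min F_j\|$ and $\mathcal S=\bigcup_j\{x:F_j(x)\le F_j(0)\}$. The compact set $\mathcal S$ contains every $x$ with $F_\lambda(x)\le F_\lambda(0)$ for some weight. Let $\Delta$ be an upper bound for all the functions $F_j-\min F_j$ on $\mathcal S$. If $p=1$, each point of $\mathcal S$ is within $(\sqrt\kappa+2)R$ of each minimizer, so we may take $\Delta=5\kappa R^2$.

The first lemma is the multiobjective form of the gradient mapping inequality of Nesterov (2004, §2.3).

**Lemma 2.1.** *For each $x$ there is a weight $\lambda$ such that, with $s=s(x)$,*

$$F_j(x^+)\le F_j(x)-\tfrac12\|s\|^2\qquad\text{for all }j,\tag{2.2}$$

$$F_\lambda(z)\ge F_\lambda(x^+)+\tfrac12\|s\|^2-\langle s,z-x\rangle+\tfrac\mu2\|z-x\|^2\qquad\text{for all }z.\tag{2.3}$$

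*Consequently, $\frac12\|s\|^2\le\mathcal M(x)$ and $\mathcal M(x^+)\le(1-\mu)\mathcal M(x)$.*

*Proof.* Let $t$ be the maximum in (2.1) at $v=s$. Let $\lambda_{ij}$ be the multipliers, and put $\lambda_j=\sum_i\lambda_{ij}$. The optimality conditions give

$$s=-\sum_{i,j}\lambda_{ij}\nabla h_j(x,\omega_i),\qquad \sum_{i,j}\lambda_{ij}h_j(x,\omega_i)=F_\lambda(x)+t+\|s\|^2 .$$

Hence $t\le-\|s\|^2$. Smoothness gives $F_j(x^+)\le F_j(x)+t+\frac12\|s\|^2$. This proves (2.2) and shows that the second sum is at least $F_\lambda(x^+)+\frac12\|s\|^2$. Strong convexity now gives (2.3).

By (2.2), $\frac12\|s\|^2\le\mathcal M(x)-\mathcal M(x^+)$. Minimizing (2.3) over $z$ gives $\mathcal M(x^+)\le\frac{\kappa-1}2\|s\|^2$. The last two claims follow. ∎

Call a problem *isotropic* if every scenario function is $\frac\mu2\|x\|^2$ plus an affine function. Equivalently, $F_j=\frac\mu2\|x-a\|^2+P_j$, where each $P_j$ is a finite maximum of affine functions. In this case (2.1) reads

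$$x^+=\arg\min_y\Big\{\max_j\,[P_j(y)-P_j(x)]+\tfrac12\|y-\xi\|^2\Big\},\qquad \xi=(1-\mu)x+\mu a.\tag{2.4}$$

**Lemma 2.2.** *On an isotropic problem, $\|s(x^+)\|\le(1-\mu)\|s(x)\|$.*

*Proof.* For some weight $\lambda$, the vector $g=\xi-x^+$ is a subgradient of $\sum_j\lambda_jP_j$ at $x^+$. Let $s'=s(x^+)$, and let $t'$ be the corresponding maximum in (2.1). Then

$$-\|s'\|^2\ge t'\ge\langle g+\mu(x^+-a),s'\rangle=-(1-\mu)\langle s(x),s'\rangle .$$

The Cauchy–Schwarz inequality completes the proof. ∎

## 3 An ideal conjugate gradient method for $OWC$

### 3.1 The algorithm and its justification

The linear conjugate gradient method is characterized by the mutual orthogonality of its residuals (Hestenes and Stiefel, 1952). This property does not refer to a Hessian, so it can be imposed on $OWC$.

**Algorithm 3.1** (ideal conjugate gradient method)

- **Step 1.** Set $k=0$ and $V_0=\{0\}$.
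- **Step 2.** Choose any $x^k\in V_k$ such that $s^k=s(x^k)$ is orthogonal to $V_k$.
- **Step 3.** Record $\bar x^k=x^k+s^k$. Set $V_{k+1}=V_k+\mathbb Rs^k$, increase $k$ and go to Step 2.

Step 2 is always possible. Taking $z=0$ in (2.3) gives

$$\langle s(x),x\rangle\le\max_j\,[F_j(0)-\min F_j]-\tfrac\mu2\|x\|^2 .$$

So the projection of $s$ onto $V_k$ points inward on a large sphere, and it has a zero by Brouwer's theorem.

Let $\lambda^k$ be the weight of Lemma 2.1 at $x^k$, and put

$$g_k=F_{\lambda^k}(\bar x^k)-\varphi(\lambda^k)\ge\mathcal M(\bar x^k).$$

Since $s^k\perp x^k$, inequality (2.3) yields

$$F_{\lambda^k}(z)\ge F_{\lambda^k}(\bar x^k)+\tfrac12\|s^k\|^2-\langle s^k,z\rangle\qquad\text{for all }z.\tag{3.1}$$

In particular, $\bar x^k\in\mathcal S$ and $g_k\le\Delta$.

### 3.2 Convergence analysis

By (3.1), $\bar x^k$ improves on all of $V_k$, but only for its own weight $\lambda^k$. We bound how often such improvements can occur. The argument is in the spirit of the polyhedral approximation of Dudley (1974). Below, $C_d$ and $C_m$ denote constants that depend only on their subscript.

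**Lemma 3.1.** *Let $a_1,\dots,a_N$ be affine functions on $\mathbb R^d$, and let $\theta_1,\dots,\theta_N\in[0,1]^d$. Suppose that $|a_k(\theta_k)|\le1$, that $\|\nabla a_k\|_\infty\le1$, and that, for some $\delta>0$,*

$$a_k(\theta_l)\ge a_l(\theta_l)+\delta\qquad(k<l).$$

*Then $N\le C_d\,(1+\delta^{-(d+2)/2})$.*

*Proof.* We may assume $\delta\le1$. The points $q_k=\theta_k-\nabla a_k$ lie in $[-1,2]^d$. Divide this cube into at most $C_d\delta^{-d/2}$ cells of diameter at most $\sqrt\delta$. Fix a cell and a point $q$ in it, and define

$$e_k=\max_\theta\big\{a_k(\theta)-\tfrac12\|\theta-q\|^2\big\}=a_k(\theta_k)-\tfrac12\|\theta_k-q\|^2+\tfrac12\|q_k-q\|^2 .$$

If $k<l$ and $q_l$ lies in the cell, then

$$e_l\le a_k(\theta_l)-\delta-\tfrac12\|\theta_l-q\|^2+\tfrac\delta2\le e_k-\tfrac\delta2 .$$

Since $|e_k|\le C_d$, the cell contains $q_k$ for at most $C_d/\delta$ indices $k$. ∎

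**Lemma 3.2.** *Let $0<G\le\Delta$, let $v^1,\dots,v^m$ be weights, and let $z$ satisfy $F_{v^i}(z)\le\varphi(v^i)+G/2$ for all $i$. The number of indices $k$ with*

$$\lambda^k\in\operatorname{conv}\{v^1,\dots,v^m\}\quad\text{and}\quad G<g_k\le2G$$

*is at most $C_m\,\kappa^{(m+1)/(m+3)}\log^m(2\Delta/G)$.*

*Proof.* For these indices, concavity gives $F_{\lambda^k}(z)\le\varphi(\lambda^k)+G/2$. Write $\lambda^k=\sum_i\theta_i^kv^i$ as a convex combination, and put

$$y_i^k=F_{v^i}(\bar x^k)-F_{v^i}(z)+G/2 .$$

Then $0\le y_i^k\le2\Delta$ and $\sum_i\theta_i^ky_i^k\le5G/2$. Let $b_i$ be the least power of two that is at least $\max\{\theta_i^k,G/\Delta\}$. Then $b_iy_i^k\le5G$.

There are at most $C_m\log^m(2\Delta/G)$ possible vectors $b$, so it suffices to count the indices that share one. Let $k_0$ be the first of them, and suppose there are $N\ge1$ others.

We first show that many directions are long. Strong convexity of $F_{\lambda^{k_0}}$ gives $\|z-\bar x^{k_0}\|\le3\sqrt{\kappa G}$. For each later index, (3.1) gives

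$$\langle s^k,z-\bar x^{k_0}\rangle=\langle s^k,z\rangle\ge G/2 .$$

The $s^k$ are orthogonal, so Bessel's inequality yields $\sum\|s^k\|^{-2}\le36\kappa/G$. Hence at least $N/2$ of the indices satisfy $\|s^k\|^2\ge NG/(72\kappa)$. Keep only these.

Relabel so that $b_m$ is the largest entry of $b$. On $\mathbb R^{m-1}$ define

$$a_k(\vartheta)=\frac1{5G}\Big(y_m^k+\sum_{i<m}b_i(y_i^k-y_m^k)\vartheta_i\Big),\qquad \vartheta^k=(\theta_i^k/b_i)_{i<m}.$$

These functions and points satisfy the size conditions of Lemma 3.1. For $k<l$ we have $\bar x^k\in V_l$, so (3.1) gives

$$a_k(\vartheta^l)-a_l(\vartheta^l)=\frac{F_{\lambda^l}(\bar x^k)-F_{\lambda^l}(\bar x^l)}{5G}\ge\frac{\|s^l\|^2}{10G}\ge\frac N{720\kappa}.$$

Lemma 3.1 yields $N\le C_m\big(1+(\kappa/N)^{(m+1)/2}\big)$. Therefore $N\le C_m\kappa^{(m+1)/(m+3)}$. ∎

**Theorem 3.1.** *Let $0<\epsilon\le\Delta$, and suppose that some $z$ satisfies $F_j(z)\le\min F_j+\epsilon/2$ for all $j$. For any number of scenarios, every run of Algorithm 3.1 has $\mathcal M(\bar x^k)\le\epsilon$ for all but at most*

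$$C_m\,\kappa^{(m+1)/(m+3)}\log^{m+1}(2\Delta/\epsilon)$$

*indices $k$.*

*Proof.* Apply Lemma 3.2, with the unit vectors as weights, to each $G=2^i\epsilon<\Delta$, $i\ge0$. ∎

## 4 A conjugate gradient method for two conflicting objectives

In this section $m=2$ and $p=1$, and the minimizers of the two objectives are arbitrary. We identify $t\in[0,1]$ with the weight $(1-t,t)$ and write $f_t=(1-t)F_1+tF_2$.

### 4.1 The algorithm

Algorithm 3.1 may now spread its effort along the Pareto front. We will show that, when it does, its span contains enough of the front for a local phase to converge quickly.

**Algorithm 4.1**

- **Step 1.** Run Algorithm 3.1 for $k=0,\dots,N-1$.
- **Step 2.** Draw $k$ uniformly from $\{0,\dots,N-1\}$, and set $\Psi(x)=\max_j\,[F_j(x)-F_j(\bar x^k)]$.
- **Step 3.** For $l=N,\dots,2N$, let $x^l$ minimize $\Psi$ over $V_l$, and set $V_{l+1}=V_l+\mathbb Rs(x^l)$. Return $x^{2N}$.

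The algorithm produces a span sequence. It does not need $\mu$, $R$, any optimal value or any preselected weight.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. If $0<\epsilon\le R^2$ and*

$$N\ge C\,\kappa^{4/5}\log^4(2\kappa R^2/\epsilon),$$

*then $\mathcal M(x^{2N})\le\epsilon$ for at least half of the choices in Step 2.*

### 4.2 Convergence analysis

Put $A=\kappa^{1/5}$, $\ell=\log(2\kappa R^2/\epsilon)$ and $\Delta=5\kappa R^2$. Call an index $k<N$ *central* if

$$F_j(\bar x^k)-\min_{V_N}F_j\ge2A^2g_k\qquad\text{for }j=1,2.$$

**Lemma 4.1.** *At most $O(\kappa^{4/5}\ell^4)$ noncentral indices have $g_k>\epsilon$.*

*Proof.* Fix one of the $O(\ell)$ levels $G=2^i\epsilon<\Delta$, and put $D=4A^2G$. By symmetry, it suffices to count the indices with $G<g_k\le2G$ for which centrality fails at $j=1$. For these, the affine functions $\alpha_k(t)=f_t(\bar x^k)$ majorize $\varphi$, and their values at $0$ differ by at most $D$.

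Let $k$ have the largest weight $b$ among these indices, and let $l$ have the smallest weight $a$. The function $\alpha_k-\alpha_l$ is at most $D$ at $0$ and at most $2G\le D$ at $b$. It is therefore at most $D$ at $a$. Hence the convex function $\psi=\alpha_k-\varphi$ takes values in $[0,2D]$ on $[a,b]$.

Let $z_t$ minimize $f_t$. The derivative $\varphi'(t)=F_2(z_t)-F_1(z_t)$ is continuous and nonincreasing, with oscillation at most $2\Delta$.

Cover $[a,b]$ by two end intervals of length at most $D/\Delta$ and by $O(\ell)$ intervals whose length is at most their distance from $\{a,b\}$. On an interval $I$ of the second kind, convexity gives $|\psi'|\le2D/|I|$. Thus every interval of the cover satisfies $|I|\operatorname{osc}_I\varphi'\le4D$.

Let $J=\lceil6A\rceil$. Split each $I$ into at most $2J$ pieces, on each of which both the length and the oscillation are smaller by a factor $J$. For $t$ and $t_0$ in one piece,

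$$f_t(z_{t_0})-\varphi(t)\le4D/J^2\le G/2,$$

because $t\mapsto f_t(z_{t_0})$ is the tangent to $\varphi$ at $t_0$.

By Lemma 3.2, each of the $O(A\ell)$ pieces accounts for $O(\kappa^{3/5}\ell^2)$ indices. Summing over the levels proves the lemma. ∎

**Lemma 4.2.** *If Step 2 selects a central index with $g_k>\epsilon$, then Step 3 reaches $\Psi(x^l)-\min\Psi\le\epsilon$ within $O(\kappa^{4/5}\ell^4)$ iterations.*

*Proof.* Write $g=g_k$. Let $z$ minimize $\Psi$, and let $\Pi_l$ be the orthogonal projection onto $V_l$. Define

$$e_l=\Psi(x^l)-\Psi(z),\qquad s^l=s(x^l),\qquad r_l=s^l-\Pi_ls^l,$$

$$d_l=\nabla F_2(x^l)-\nabla F_1(x^l),\qquad a_l=\|\Pi_ld_l\|.$$

The $r_l$ are mutually orthogonal. Since $\Psi\ge-g$ and $\Psi(\bar x^k)=0$, we have $e_l\le g$. By (2.2),

$$\|r_l\|^2\le\|s^l\|^2\le2(e_l-e_{l+1}).\tag{4.1}$$

We will show that slow progress forces $a_l$ to double repeatedly, although $a_l$ is bounded.

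*(i) Consequences of centrality.* There is a weight $t_l$ such that $x^l$ minimizes $f_{t_l}$ over $V_l$ and $f_{t_l}(x^l)-f_{t_l}(\bar x^k)=\Psi(x^l)\ge-g$. Centrality excludes $t_l\in\{0,1\}$. Therefore

$$F_j(x^l)-F_j(\bar x^k)=\Psi(x^l)\qquad\text{for }j=1,2.\tag{4.2}$$

It follows that $F_j(x^l)-\min_{V_l}F_j\ge A^2g$. By strong convexity,

$$\|\Pi_l\nabla F_j(x^l)\|\ge a_*:=A\sqrt{\mu g}.$$

These two projected gradients are $-t_l\Pi_ld_l$ and $(1-t_l)\Pi_ld_l$. Also $x^l\in\mathcal S$, so $\|\nabla F_j(x^l)\|^2\le2\Delta$. Hence

$$\min\{t_l,1-t_l\}\,a_l\ge a_*,\qquad a_l\le2\sqrt{2\Delta}.\tag{4.3}$$

Let $N\le i<l$. Smoothness and convexity give

$$\tfrac12\|\nabla F_j(x^i)-\nabla F_j(x^l)\|^2\le F_j(x^i)-F_j(x^l)-\langle\nabla F_j(x^l),x^i-x^l\rangle .$$

By (4.2) and $\nabla f_{t_l}(x^l)\perp V_l$, the $t_l$-weighted average of the right sides equals $e_i-e_l$. With (4.3), this gives

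$$\|d_i-d_l\|^2\le4(e_i-e_l)\,a_l/a_* .\tag{4.4}$$

Since $p=1$, we can write $s^l=-\nabla f_{t_l}(x^l)-\nu d_l$ for a scalar $\nu$. Moreover, $\langle\nabla f_{t_l}(x^l),s^l\rangle\le-\|s^l\|^2$, because the maximum in (2.1) is at most $-\|s^l\|^2$. This inequality shows that $r_l\ne0$ whenever $s^l\ne0$, and that $\nu\langle d_l,s^l\rangle\ge0$. As $\Pi_ls^l=-\nu\Pi_ld_l$, we obtain $\nu\langle d_l,r_l\rangle\ge\nu^2a_l^2$. Thus

$$|\langle d_l,r_l\rangle|\ge a_l\|\Pi_ls^l\|.\tag{4.5}$$

*(ii) Nearly orthogonal steps.* Fix $E$ with $\epsilon\le E<g$, and consider the consecutive steps with $E<e_l\le2E$. For these steps, $\|z-x^l\|\le2\sqrt{\kappa E}$. Since $-s^l$ is a convex combination of the two gradients, convexity and (4.2) give $\langle s^l,z-x^l\rangle\ge E$.

Call a step *good* if $\|\Pi_ls^l\|\le\frac14\sqrt{\mu E}$. Let $x'$ be the first iterate under consideration. A good step satisfies

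$$\langle r_l,z-x'\rangle=\langle r_l,z-x^l\rangle\ge E/2 .$$

Over the good steps, Bessel's inequality gives $\sum\|r_l\|^{-2}\le16\kappa/E$, and (4.1) gives $\sum\|r_l\|^2\le4E$. By Cauchy–Schwarz, there are at most $8\sqrt\kappa$ good steps.

*(iii) Doubling.* Let $w=2^q$ be the least power of two with $w\ge6A$, and put

$$\zeta=\frac{\mu A^2E}{32(q+1)^2}.$$

Consider $w$ consecutive steps $l_0\le l<l_1=l_0+w$ among those in (ii). Suppose that none is good and that $e_{l_0}-e_{l_1}\le\zeta$. We claim that $a_l\ge2a_{l_0}$ for some $l_0<l\le l_1$.

Suppose not, and put $a=a_{l_0}\ge a_*$. By (4.4), any family of nonoverlapping intervals $[i,l]\subset[l_0,l_1]$ satisfies

$$\sum\|d_i-d_l\|^2\le\frac{8\zeta a^2}{a_*^2}\le\frac{a^2}{4(q+1)^2}.\tag{4.6}$$

In particular, $a_l\ge\|\Pi_{l_0}d_l\|\ge a/2$. Let $\hat r_l=r_l/\|r_l\|$. From (4.5), (4.1) and Cauchy–Schwarz,

$$\sum_{l_0\le l<l_1}\langle d_l,\hat r_l\rangle^2\ge\frac{a^2\mu E}{64}\sum_{l_0\le l<l_1}\|r_l\|^{-2}\ge\frac{a^2\mu Ew^2}{128\zeta}\ge9a^2 .\tag{4.7}$$

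We now replace $d_l$ by $d_{l_1}$, using the dyadic argument of the Rademacher–Menshov theorem. For $0\le i\le q$, let $\pi_i(l)$ be the least integer that is at least $l$ and congruent to $l_0$ modulo $2^i$. Put $\pi_{q+1}(l)=l_1$.

For fixed $i$, the distinct nontrivial intervals $[\pi_i(l),\pi_{i+1}(l)]$ do not overlap. Apply Bessel's inequality to the indices $l$ that share an interval, and then use (4.6). This gives

$$\sum_l\langle d_{\pi_i(l)}-d_{\pi_{i+1}(l)},\hat r_l\rangle^2\le\frac{a^2}{4(q+1)^2}.$$

The triangle inequality over $i=0,\dots,q$ yields $\sum_l\langle d_l-d_{l_1},\hat r_l\rangle^2\le a^2/4$. The $\hat r_l$ are orthonormal vectors in $V_{l_1}$, so (4.7) implies $a_{l_1}\ge3a-a/2>2a$. This contradiction proves the claim.

*(iv) Counting.* Choose an integer $H=O(\ell)$ with $2^Ha_*>2\sqrt{2\Delta}$. Divide the steps of (ii) into consecutive groups of $Hw$ steps.

A complete group with no good step and with total decrease at most $\zeta$ would give $H$ successive doublings, contrary to (4.3). Hence there are at most $8\sqrt\kappa+2E/\zeta$ complete groups. The number of steps is therefore at most

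$$(8\sqrt\kappa+2E/\zeta+1)Hw=O(\kappa^{4/5}\ell^3).$$

Summing over the $O(\ell)$ levels $E=2^i\epsilon<g$ completes the proof. ∎

*Proof of Theorem 4.1.* For large $C$, Lemma 4.1 shows that at least half of the indices are central or satisfy $g_k\le\epsilon$. In either case $\Psi(x^{2N})-\min\Psi\le\epsilon$, by Lemma 4.2 or because $-g_k\le\min\Psi\le\Psi(x^{2N})\le0$.

Every $y$ has an objective $j$ with $F_j(y)-F_j(\bar x^k)\ge\min\Psi$. Hence $\mathcal M\le\Psi-\min\Psi$, which gives the result. ∎

## 5 Worst-case problems

### 5.1 Sharpness of the exponent in Theorem 3.1

**Theorem 5.1.** *Let $m\ge1$ and $q\ge2$ be integers, and put $b=3m^2+4$. There is an isotropic problem whose $m$ objectives have a common minimizer, with $\kappa=b^2q^{m+3}$ and $\log\Delta\le C_m\log\kappa$, on which some run of Algorithm 3.1 has $\mathcal M(\bar x^k)\ge1/2$ for all $k<q^{m+1}$.*

*Proof.* Put $K=q^{m+1}$, and let $e_0,\dots,e_{K-1}$ be the unit vectors of $\mathbb R^K$. Define

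$$x^k=bq\sum_{i<k}e_i\quad(k\le K),\qquad \bar x^k=x^k+e_k/q\quad(k<K),\qquad \bar x^K=x^K=z .$$

With $\mu=1/(b^2q^2K)$ we have $\mu\|z\|^2=1$. Let $\lambda^0,\lambda^1,\dots$ run cyclically through the $q^{m-1}$ weights whose first $m-1$ entries belong to $\{1,\dots,q\}/(mq)$. Set

$$y_j^k=m^2(\|\lambda^k\|^2-2\lambda_j^k)-2k/K\quad(k<K),\qquad y_j^K=-2m^2-3,$$

$$c_k(x)=\langle\lambda^k,y^k\rangle-\langle\mu x^k+e_k/q,\,x-\bar x^k\rangle\quad(k<K).$$

We claim that $c_k(\bar x^l)\le\langle\lambda^k,y^l\rangle$ for all $l\le K$. For $l<k$, either $\|\lambda^k-\lambda^l\|\ge1/(mq)$ or $k-l\ge q^{m-1}$. Therefore

$$\langle\lambda^k,y^l-y^k\rangle=m^2\|\lambda^k-\lambda^l\|^2+\frac{2(k-l)}K\ge\frac1{q^2}+\frac{k-l}K\ge c_k(\bar x^l)-c_k(\bar x^k).$$

For $l>k$, the last difference equals $q^{-2}-b$, while every entry of $y^l-y^k$ is at least $1-b$. This proves the claim.

The points $\bar x^0,\dots,\bar x^K$ are affinely independent. Let $A_j$ be the affine function with $A_j(\bar x^l)=y_j^l$. Define $P_j$ as the maximum of three kinds of affine functions:

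1. $A_j+c_k-\sum_i\lambda_i^kA_i$, for $k<K$;
2. $y_j^K-\mu\langle z,x-z\rangle$;
3. $y_j^k+T-T'(1-\beta_k(x))$, for $k<K$, where $\beta_k$ is the barycentric coordinate of the vertex $x^k$ of the simplex $\operatorname{conv}\{x^0,\dots,x^K\}$.

Choose $T$ large and then $T'$ large. Then $P_j(\bar x^l)=y_j^l$ for $l\le K$, and $P_j(x^k)=y_j^k+T$ for $k<K$. Put $F_j=\frac\mu2\|x\|^2+P_j$.

In (2.4) with $x=x^k$ and $a=0$, all objectives tie at $y=\bar x^k$. The $k$-th functions of the first kind are active there, and their $\lambda^k$-average has gradient $\nabla c_k=\xi-\bar x^k$. Thus $s(x^k)=e_k/q$, so the $x^k$ form a run of Algorithm 3.1.

The function of the second kind is active at $z$, so $z$ minimizes every $F_j$. Also $F_j(\bar x^k)-F_j(z)\ge1-\frac\mu2\|z\|^2=\frac12$.

Finally, $\bar x^k=(1-\theta)x^k+\theta x^{k+1}$ with $\theta=1/(bq^2)\le1/4$. Backward induction gives $|A_j(x^k)|\le C_m$. Hence $T$, $T'$, all slopes and $\Delta$ can be taken polynomial in $q$. ∎

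### 5.2 Two uncertain objectives admit no acceleration

**Theorem 5.2.** *Let $0<\mu<1$, $0<\theta<1$ and $N\ge1$. There is an isotropic problem with two objectives, finitely many scenarios, $R^2\le2N+2$ and $\|s(x^0)\|=\mu$, on which every span sequence satisfies*

$$\|s(x^k)\|\ge\theta\,(1-\mu)^N\|s(x^0)\|\qquad(0\le k\le N).$$

By Lemma 2.2, steepest descent attains the factor $(1-\mu)^N$ on every isotropic problem. It is therefore exactly minimax optimal on this class.

The construction uses blocks of variables. In each block, a coordinate $u$ can advance without penalty only as small auxiliary coordinates enter the span. These enter one at a time, as in the lower bounds of Nemirovski and Yudin (1983). Advancing $u$ too early raises the second objective. The subproblem then aims at a different part of the Pareto front, where a new block must be solved.

*Proof.* Fix a small $\eta>0$ and put $J=2N+1$. The variable $x$ has blocks $x_r=(u_r,w_r)\in\mathbb R\times\mathbb R^N$, for $0\le r\le J$. Let $a$ have every block equal to $(1,0)$. Put

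$$\rho=\|a\|+3,\qquad \delta=\frac{\eta}{N\rho},\qquad \Lambda=1+\frac1\delta,\qquad c=3\Lambda\rho .$$

Define the increasing sequence $\tau_0=0$, $\tau_{j+1}=(1-\mu)\tau_j+\mu+\eta$. For a block $y=(u,w)$, let

$$Q(y)=\max\Big\{\max_{1\le j\le N}\big(u-\tau_j-w_j/\delta\big),\ 2\Lambda(\|y\|_\infty-\rho)\Big\}.$$

Call $u-\tau_j-w_j/\delta$ the $j$-th *gate*. Each gate is at most $\Lambda\|y\|_\infty$. If a gate attains $Q(y)$, then $\|y\|_\infty\le2\rho$. Hence

$$\text{if a gate attains }Q(y),\text{ then }Q(y)<c.\tag{5.1}$$

Let $B$ be large in terms of all the preceding quantities. Put $\beta_0=0$, $\beta_r=B^{4^r}$ for $r\ge1$, and $\gamma_r=\beta_{r+1}^2$. Then $\beta_{r+2}=\gamma_r^2$ and $\gamma_{r+1}=\gamma_r^4$. Define

$$H(x)=\max_r\gamma_rQ(x_r),\qquad W(x)=\max_r\gamma_r\,(Q(x_r)-c)_+,$$

$$S(x)=\sum_r\beta_r\min\{(u_r)_+,\rho\},\qquad E(x)=\sum_r\beta_r(u_r-\rho)_+ .$$

The functions $H$, $W$, $E$ and $E+S$ are convex and polyhedral. Hence so are

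$$P_1=E+W,\qquad P_2=\max\{E+S+W,\ E+H\}.$$

Let $F_j=\frac\mu2\|x-a\|^2+P_j$. Each $P_j$ is minimized at $0$, so nonexpansiveness of the proximal map gives $R\le\|a\|=\sqrt{2N+2}$.

Fix $x$, and put $b=P_2(x)-P_1(x)=\max\{S(x),H(x)-W(x)\}\ge0$. By (2.4), $x^+$ minimizes

$$\tfrac12\|y-\xi\|^2+\max\{E+W+b,\ E+S+W,\ E+H\}(y).\tag{5.2}$$

Let $\sigma_1,\sigma_2,\sigma_3$ be the multipliers of the three terms. They sum to one. Each can be positive only if the corresponding number in the list

$$b,\qquad S(x^+),\qquad H(x^+)-W(x^+)\tag{5.3}$$

is the largest. Write $x_r^+=(u_r^+,w_r^+)$. For $1\le k\le N$, let

$$X_k=\{x:\ x_r=0\text{ for }r>2k,\ \ w_{rj}=0\text{ for all }r\text{ and all }j\ge k\}.$$

Parts (i) and (ii) show that $s(0)\in X_1$, and that $s(X_k)\subset X_{k+1}$ for $k<N$. It follows that $x^0,\dots,x^N\in X_N$ for every span sequence. Part (iii) bounds $\|s\|$ from below on $X_N$.

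*(i) At most two new blocks appear.* Suppose $x_r=0$, so that $\xi_r=(\mu,0)$. On the segment $[0,\mu]\times\{0\}$ we have $Q<0$. Projecting $x_r^+$ onto this segment increases neither summand of (5.2), so $x_r^+$ lies on it. The optimality condition then gives

$$w_r^+=0,\qquad u_r^+=(\mu-\sigma_2\beta_r)_+ .$$

For $x=0$, the maximum in (5.2) reduces to $S$ on these segments. Thus the only nonzero coordinate of $s(0)$ is $u_0^+=\mu$.

Now let $x\in X_k$ with $k<N$. The first and third numbers in (5.3) are at most $c\gamma_{2k}$. Suppose $u_r^+>0$ for some $r>2k+2$. Then $\sigma_2<\mu/\beta_r$, so $u_{2k+2}^+\ge\mu/2$. Hence

$$S(x^+)\ge\mu\beta_{2k+2}/2>c\gamma_{2k}.$$

This forces $\sigma_2=1$, a contradiction.

*(ii) Only one new gate opens.* Let $x\in X_k$ with $k<N$, and suppose $w_{rj}^+\ne0$ for some $j>k$. This coordinate of $\xi$ is zero, and the norm term of $Q$ can only push a coordinate toward zero. Therefore $w_{rj}^+>0$, and gate $j$ of block $r$ has a positive multiplier.

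By (5.1), $Q(x_r^+)<c$, so this multiplier does not come from $W$. Thus $\sigma_3>0$, and

$$\gamma_rQ(x_r^+)=H(x^+)\ge W(x^+)+b\ge0.\tag{5.4}$$

We claim that

$$W(x^+)\ge(1-\mu)W(x)-\eta\gamma_r.\tag{5.5}$$

This is clear if $W(x)=0$. Otherwise $W(x)=\gamma_i(Q(x_i)-c)$ for some $i$, and then $b\ge c\gamma_i$. By (5.4) and $Q(x_r^+)<c$, we must have $i<r$.

The slopes in block $i$ are at most $3\Lambda\gamma_i$, so $\|x_i^+-(1-\mu)x_i\|_\infty\le3\Lambda\gamma_i+1$. Since $Q$ is a maximum of affine functions that do not depend on $B$,

$$W(x^+)\ge\gamma_i(Q(x_i^+)-c)\ge(1-\mu)W(x)-O(\gamma_i^2),$$

with a constant independent of $B$ and $x$. As $\gamma_r\ge\gamma_i^4$, this proves (5.5).

Since $w_{rk}=0$, we have $W(x)+b\ge H(x)\ge\gamma_r(u_r-\tau_k)$. Hence (5.4) and (5.5) give

$$Q(x_r^+)\ge(1-\mu)(u_r-\tau_k)-\eta .$$

On the other hand, $0\le Q(x_r^+)<u_r^+-\tau_{k+1}$. So $u_r^+>0$, and all active slopes in this coordinate are nonnegative. It follows that $u_r^+\le(1-\mu)u_r+\mu$. Combining these bounds gives $\tau_{k+1}<(1-\mu)\tau_k+\mu+\eta$, a contradiction.

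*(iii) The residual is large on $X_N$.* Let $x\in X_N$. We may assume $\|s(x)\|\le\mu$. The maximum in (5.2) is minimized at $y=0$, so $\|x^+\|\le\|\xi\|$. Thus

$$\|x\|\le(1-\mu)\|x\|+\mu\|a\|+\mu,$$

and both $\|x\|$ and $\|x^+\|$ are less than $\rho$. Consequently $E$ and $W$ vanish near both points, and only gates can contribute to the term with multiplier $\sigma_3$.

Let $D_r$ have block $r$ equal to $(1,\delta,\dots,\delta)$ and all other blocks zero. Every gate is constant along $D_r$, and $\|D_r\|\le1+\eta$. The optimality condition gives

$$\langle s(x),D_r\rangle=\mu(1-u_r)-\mu\delta\sum_jw_{rj}-\sigma_2\beta_r\chi_r,\tag{5.6}$$

where $\chi_r\in[0,1]$, and $\chi_r=1$ if $u_r^+>0$. The middle term is at most $\eta$ in absolute value.

Let $r$ be the largest index with $\sigma_2\beta_r\le\eta$. We claim that $u_r\le\tau_N+\eta$. If $r=J$, then $u_r=0$.

Otherwise $\sigma_2>0$, and $\sigma_2\beta_i>\eta B$ for all $i\ge r+2$. The other terms of (5.6) are bounded independently of $B$, so $u_i^+\le0$ for these $i$. By (5.3),

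$$\gamma_r(u_r-\tau_N)\le b\le S(x^+)\le\rho J\beta_{r+1}\le\eta\gamma_r,$$

which proves the claim.

Since $1-\tau_N\ge(1-\mu)^N-N\eta$, identity (5.6) now yields

$$\|s(x)\|\ge\frac{\mu(1-\mu)^N-(N+3)\eta}{1+\eta}.$$

Choosing $\eta$ small enough proves the theorem. ∎

**Corollary 5.1.** *For large $\kappa$, consider reaching $\mathcal M(x)\le\kappa^{-6}R^2$ by a span sequence with two objectives. Without uncertainty, $O(\kappa^{4/5}\log^4\kappa)$ directions always suffice. With finitely many scenarios, more than $\kappa\log\kappa$ directions can be necessary.*

*Proof.* The first claim is Theorem 4.1. For the second, take $N=\lfloor\kappa\log\kappa\rfloor$ and $\theta^2=1/2$ in Theorem 5.2. By Lemma 2.1, for $k\le N$,

$$\mathcal M(x^k)\ge\frac{\mu^2(1-\mu)^{2N}}{8(N+1)}R^2>\kappa^{-6}R^2 .\qquad∎$$

**Remark 5.1.** The steep slopes and the many scenarios serve to defeat arbitrary span sequences. For methods that never increase an objective, one block suffices:

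$$F_1=\tfrac\mu2\big((u-1)^2+\|w\|^2\big),\qquad F_2=F_1+\tfrac1\eta\max_{j\le N}\,(u-\tau_j-w_j/\delta)_+ .$$

This problem has $N+1$ variables and $N+1$ scenarios. Part (ii) applies with $W=S=E=0$. On $X_N$, the condition $F_2(x)\le F_2(0)$ gives $u\le\tau_N+\eta$ and $\|w\|\le1$. Identity (5.6) then gives the same lower bound.

**Remark 5.2.** The obstruction lies in the subproblem (2.1). If $F_j(x)$ is replaced there by the constant $F_j(x^0)$, one obtains the gradient mapping of $\max_j[F_j-F_j(x^0)]$. The minimax method of Nesterov (2004, §2.3) then drives $\mathcal M$ to zero at the rate $(1-\kappa^{-1/2})^k$, for all $m$ and $p$.

## 6 Conclusion

Combining steepest descent directions improves the dependence on the condition number in two settings. One is any pair of smooth strongly convex objectives. The other is any fixed number of uncertain objectives with a common minimizer, where the ideal method has the exact exponent $(m+1)/(m+3)$. For general worst-case counterparts, already with two objectives, no conjugate parameter or line search gives an improvement, and acceleration requires a different subproblem.

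Three questions are not settled here. We do not claim that the exponent $4/5$ is optimal. We have not treated three or more conflicting deterministic objectives, or two conflicting objectives with a bounded number $p\ge2$ of scenarios. Finally, we have not shown that a short recurrence can match the subspace methods of Sections 3 and 4.
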